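# Orthogonal and unimodular congruences together determine the P₂-property in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a linear transformation $L$ on the space $\mathcal S^n$ of real symmetric matrices, put $L[Q](X):=Q^TL(QXQ^T)Q$. Gowda, Song and Ravindran proved that $L$ has the $\mathbf P_2$-property exactly when, for all invertible $Q$, all principal subtransformations of $L[Q]$ have the $\mathbf P$-property. We show that for $n\ge2$ two much weaker conditions are together sufficient: for orthogonal $Q$, the principal subtransformations of $L[Q]$ are invertible; and for $Q\in SL_n(\mathbb Z)$, the transformation $L[Q]$ itself has no negative eigenvalue of odd algebraic multiplicity. Any lattice in $SL_n(\mathbb R)$ can replace $SL_n(\mathbb Z)$. Consequently, under the first condition, $\mathbf P_2$ is equivalent to global unique solvability ($\mathbf{GUS}$), and even to being a limit of $\mathbf{GUS}$-transformations. Neither a compact nor a countable set of invertible matrices $Q$ suffices by itself in the original test. We also prove that a self-adjoint limit of $\mathbf{GUS}$-transformations is either monotone or of the form $X\mapsto KXK^T$ with $K$ skew-symmetric.

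## 1. INTRODUCTION

Let $L:\mathcal S^n\to\mathcal S^n$ be linear and let $B\in\mathcal S^n$. The *semidefinite linear complementarity problem* SDLCP$(L,B)$ asks for a matrix $X$ with
$$X\succeq0,\qquad Y:=L(X)+B\succeq0,\qquad \langle X,Y\rangle:=\operatorname{trace}(XY)=0 .$$
Following Gowda and Song [6], we say that $L$

(a) is *monotone* (*strictly monotone*) if $\langle L(X),X\rangle\ge0$ ($>0$) whenever $X\neq0$;

(b) has the $\mathbf{GUS}$-*property* if SDLCP$(L,B)$ has exactly one solution for each $B$;

(c) has the $\mathbf P$-*property* if $XL(X)=L(X)X\preceq0$ forces $X=0$;

(d) has the $\mathbf P_2$-*property* if $X,Y\succeq0$ and $(X-Y)\,L(X-Y)\,(X+Y)\preceq0$ force $X=Y$.

By [6] and [14],
$$\text{strict monotonicity}\Rightarrow\mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P. \tag{1}$$

Gowda, Song and Ravindran [7] reversed these implications for self-adjoint $L$. For general $L$ they proved that $\mathbf P_2$ holds if and only if every principal subtransformation of
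$$L[Q](X):=Q^TL(QXQ^T)Q$$
has the $\mathbf P$-property, for every invertible $Q$. They asked whether orthogonal matrices $Q$ are enough, and whether positive determinants can replace the $\mathbf P$-property.

Principal minors were subsequently studied on Euclidean Jordan algebras by Gowda, Sznajder and Tao [10]. The closest later work is that of Gowda and Sznajder [9], who treated the invertible and orthogonal tests in that setting as the *ultra* and *super* $\mathbf P$-properties. Sufficient conditions for $\mathbf{GUS}$ include the Cartesian $\mathbf P$-property [3] and uniform nonsingularity (see [17]). Yang and Yuan [18] characterized $\mathbf{GUS}$ on the second-order cone, which covers $\mathcal S^2$. More recently, Ma and Sun [13] proved that the Aubin property and strong regularity coincide for a class of generalized equations that contains the SDLCP.

In the standard linear complementarity problem, a limit of $\mathbf P$-matrices whose principal minors are nonzero is plainly a $\mathbf P$-matrix [4]. That reasoning is unavailable on $\mathcal S^n$, where $\mathbf{GUS}$ does not pass to principal subtransformations [7] and is not implied by positive principal minors.

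We obtain two results.

The main one is Theorem 8. Call $L$ *principally nonsingular* if the principal subtransformations of $L[Q]$ are invertible for all orthogonal $Q$. Let $n\ge2$ and let $\Gamma$ be a lattice in $SL_n(\mathbb R)$, for example $SL_n(\mathbb Z)$. *Then $L$ has the $\mathbf P_2$-property if and only if it is principally nonsingular and no $L[Q]$ with $Q\in\Gamma$ has a negative eigenvalue of odd algebraic multiplicity.* Thus the characterization in [7] remains true with $Q$ restricted to $O(n)\cup\Gamma$, and the $\mathbf P$-property can be removed from it altogether. The theorem also identifies the exact gap in the middle implication of (1):
$$\mathbf P_2\iff\mathbf{GUS}\ \text{and principal nonsingularity}.$$
Here $\mathbf{GUS}$ may be relaxed to being a limit of $\mathbf{GUS}$-transformations. Examples 9 and 10 show that neither $O(n)$ nor $\Gamma$ suffices alone. Example 9 also answers both questions of [7] negatively for every $n\ge2$; we include it for sharpness and claim no priority for those negative answers.

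The other result, Theorem 2, determines how far the self-adjoint case of [7] is stable. *A self-adjoint limit of $\mathbf{GUS}$-transformations is monotone unless it has the form $X\mapsto KXK^T$ with $K^T=-K$.* The two results are proved independently.

## 2. PRELIMINARIES

We write $\rho$ for the spectral radius, $\oplus$ for the block diagonal sum, and $I$ for both the identity matrix and the identity transformation. The positive and negative parts of $H\in\mathcal S^n$ are $H_+,H_-\succeq0$, so that $H=H_+-H_-$ and $H_+H_-=0$. For a square matrix $A$, put
$$M_A(X):=AXA^T,\qquad L_A(X):=AX+XA^T.$$
The *matrix of* $L$ is taken in the standard orthonormal basis of $\mathcal S^n$. Its rows and columns are indexed by the pairs $(i,j)$ with $i\le j$.

For an $n\times k$ matrix $E$ of rank $k\ge1$, the transformation
$$L[E](Z):=E^TL(EZE^T)E\qquad(Z\in\mathcal S^k)$$
is a *compression of $L$ of order $k$*. The principal subtransformations of $L[Q]$ are the $L[E]$ in which $E$ consists of some of the columns of $Q$. We have $L[E][E']=L[EE']$. For invertible $Q$ and symmetric $G$,
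$$L[Q]+M_{Q^TGQ}=M_Q^T\,(L+M_G)\,M_Q , \tag{2}$$
so the left side has a determinant of the same sign as $\det(L+M_G)$. In particular, $L$ is principally nonsingular if and only if all its compressions are invertible.

The $\mathbf{GUS}$-property passes from $L$ to $L[Q]$ by the substitution $X\mapsto QXQ^T$. It passes to $L^{-1}$ by exchanging $X$ and $Y$.

Besides the basic properties of the Brouwer degree [5], we use four known results.

**(F1)** [7, Theorem 1] If $L$ has the $\mathbf P$-property, then its real eigenvalues are positive. Hence $\det(L+tI)>0$ for $t\ge0$.

**(F2)** [7, Theorem 5] $L$ has the $\mathbf P_2$-property if and only if all its compressions have the $\mathbf P$-property.

**(F3)** Let $n\ge2$ and let $\Gamma\subset SL_n(\mathbb R)$ be a *lattice*, that is, a discrete subgroup of finite covolume. If $U,V\subset SL_n(\mathbb R)$ are nonempty and open, then $UaV$ meets $\Gamma$ for all $a$ outside a compact subset of $SL_n(\mathbb R)$. This follows from the Howe–Moore theorem [11] that the action on $\Gamma\backslash SL_n(\mathbb R)$ is mixing, applied to the sets $\Gamma U$ and $\Gamma V^{-1}$.

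**(F4)** In a real algebraic set, the link of every point has even Euler characteristic (Sullivan [16]; see [2, Section 11.2]). Hence a compact connected component with more than one point contains a simple closed curve. Indeed, a triangulation of the component either contains a triangle or is a finite graph whose vertices all have positive even degree.

## 3. SELF-ADJOINT LIMITS OF GUS-TRANSFORMATIONS

Let $\nu(T)$ be the number of negative eigenvalues of a self-adjoint transformation $T$, counted with multiplicity.

**LEMMA 1.** *Let $L$ be self-adjoint, with $\det(L+M_G)\ge0$ for all $G\succ0$. If $T$ is a compression of $L$, then $\nu(T)$ is even, and so is $\nu(T+M_G)$ for every $G\succ0$.*

*Proof.* By (2), we may assume that $T$ is a leading principal subtransformation. The transformation $M_{G\oplus tI}$ is the direct sum of $M_G$ and a positive definite transformation whose least eigenvalue tends to infinity with $t$. Taking the Schur complement of the corresponding block of $L+M_{G\oplus tI}$ and letting $t\to\infty$, we get $\det(T+M_G)\ge0$ for all $G\succ0$.

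For small $\varepsilon>0$, the transformations $T+M_{\varepsilon I}$ and $T+M_{(1+\varepsilon)G}$ are invertible, so their determinants are positive. They have as many negative eigenvalues as $T$ and $T+M_G$, respectively. $\square$

**THEOREM 2.** *For a self-adjoint $L$ on $\mathcal S^n$, the following are equivalent:*

(a) *$L$ is a limit of $\mathbf P_2$-transformations.*

(b) *$L$ is a limit of $\mathbf{GUS}$-transformations.*

(c) *$\det(L+M_G)\ge0$ for all $G\succ0$.*

(d) *$L$ is monotone, or $L=M_K$ for a skew-symmetric matrix $K$.*

The approximating transformations in (a) and (b) need not be self-adjoint.

*Proof.* (d)$\Rightarrow$(a): In the first case, $L+\varepsilon I$ is strictly monotone. In the second, $M_{K+\varepsilon I}$ has the $\mathbf P_2$-property, because $M_A$ has it whenever $A+A^T\succ0$ [7, Corollary 6].

(a)$\Rightarrow$(b) follows from (1).

(b)$\Rightarrow$(c): If $L'$ has the $\mathbf{GUS}$-property, then $\det(L'[G^{-1/2}]+I)>0$ by (F1). Apply (2) and pass to the limit.

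(c)$\Rightarrow$(d): Suppose that $L$ is not monotone.

*Step 1: $\langle L(xx^T),xx^T\rangle=0$ for all $x\in\mathbb R^n$.*

Let $T$ be a nonmonotone compression of least order $m$, and put $q(Z):=\langle T(Z),Z\rangle$. Then $q\ge0$ on singular matrices. Lemma 1 gives $\nu(T)\ge2$, so $m\ge2$. Write
$$Z=\begin{bmatrix}A&b\\ b^T&c\end{bmatrix},\qquad A\in\mathcal S^{m-1},$$
and let $\mathcal K$ be the null space of the positive semidefinite form $A\mapsto q(A\oplus0)$. We claim that $m=2$ and $\mathcal K\ne\{0\}$.

Let $A\in\mathcal K$. Since $A\oplus0$ minimizes $q$ among singular matrices, $T(A\oplus0)$ is orthogonal to every symmetric matrix that shares a nonzero null vector with $A\oplus0$. If $A$ is singular, this includes every $xx^T$, so $T(A\oplus0)=0$. If $A$ is invertible, the upper left block of $T(A\oplus0)$ vanishes. So does the off-diagonal block, as we see by differentiating $q$ at $t=0$ along the singular matrices
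$$\begin{bmatrix}A&tb\\ tb^T&t^2b^TA^{-1}b\end{bmatrix}.$$
Thus $T(A\oplus0)=0\oplus\lambda(A)$, where $\lambda$ is a linear functional on $\mathcal K$ that vanishes on the singular members of $\mathcal K$.

Split a general $A$ as $A_0+A_1$ with $A_0\in\mathcal K$ and $A_1\in\mathcal K^\perp$. Completing the square gives
$$q(Z)=p\big(A_1+\ell(b,c)\big)+2b^TCb+c\,\ell'(b,c)+2c\,\lambda(A_0),$$
where $p$ is a positive definite form on $\mathcal K^\perp$, the maps $\ell,\ell'$ are linear, and $C$ is symmetric. Since $\nu(T)\ge2$, the form $q$ takes a negative value on the hyperplane $c=0$. Hence $Cb_0=-2\eta b_0$ for some unit vector $b_0$ and some $\eta>0$. Put
$$G_s:=\eta\, b_0b_0^T+s(I-b_0b_0^T).$$
For large $s$, the matrix $C+G_s$ is invertible and has exactly one negative eigenvalue.

Assume that the claim fails, so that $m\ge3$ or $\mathcal K=\{0\}$. Then for large $s$,
$$\lambda(A_0)^2<\langle G_sA_0G_s,A_0\rangle\qquad(0\ne A_0\in\mathcal K). \tag{3}$$
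Otherwise, take violators of norm one along a sequence $s\to\infty$. The right side of (3) is then bounded and at least $\eta^2$. A limit point must therefore be $\pm b_0b_0^T\in\mathcal K$, with $\lambda(b_0b_0^T)^2\ge\eta^2$. This is impossible, because $b_0b_0^T$ is singular when $m\ge3$.

Fix such an $s$ and take $G=(\varepsilon G_s)\oplus\varepsilon^{-1}$. In the quadratic form of $T+M_G$, replace $A_0$ by $A_0/\varepsilon$ and $c$ by $\varepsilon c$. As $\varepsilon\to0$, the resulting form converges to
$$p\big(A_1+\ell(b,0)\big)+2b^T(C+G_s)b+\Big[\langle G_sA_0G_s,A_0\rangle+2c\,\lambda(A_0)+c^2\Big].$$
By (3), the bracket is positive definite in $(A_0,c)$. The limit is thus nondegenerate with exactly one negative square. So $\nu(T+M_G)=1$ for small $\varepsilon$, contrary to Lemma 1. This proves the claim.

The $n\times2$ matrices $E$ of rank two for which $L[E]$ is not monotone therefore form a nonempty open set. By the claim, the polynomial $\langle L(xx^T),xx^T\rangle$ vanishes at the first column of each of them. Hence it vanishes identically.

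*Step 2: each $L(xx^T)$ is positive semidefinite of rank at most one.*

Evaluation at $xx^T$ maps quadratic forms on $\mathcal S^k$ onto quartic forms on $\mathbb R^k$. For $k=2$ the kernel has dimension $6-5=1$. By Step 1, a compression of order two thus has the quadratic form $d\det Z$. Lemma 1 forces $d\ge0$.

For $k=3$ the kernel has dimension $21-15=6$, so it consists of the forms $\langle D,\operatorname{adj}Z\rangle$ with $D\in\mathcal S^3$. After an orthogonal change of basis, the form of a compression of order three is therefore
$$d_1(z_{22}z_{33}-z_{23}^2)+d_2(z_{11}z_{33}-z_{13}^2)+d_3(z_{11}z_{22}-z_{12}^2),\qquad d_i\ge0 .$$
This has three negative squares if exactly two $d_i$ are positive, and five if all three are. By Lemma 1, at most one $d_i$ is positive.

So on every subspace of dimension $\min(n,3)$, in a suitable basis, the form is $d(z_{11}z_{22}-z_{12}^2)$ with $d\ge0$. Evaluating it at $xx^T+yy^T$ gives
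$$2\,y^TL(xx^T)y=d(x_1y_2-x_2y_1)^2 .$$
Any plane lies, together with $x$, in such a subspace. The restriction of the form $y\mapsto y^TL(xx^T)y$ to every plane is thus positive semidefinite of rank at most one, which proves the assertion.

*Step 3: $L=M_K$.*

We finish with a standard rank-one preserver argument (compare [12]). Choose $y$ with $L(yy^T)=aa^T\ne0$, and put $r(x):=L(xx^T)y$. Self-adjointness gives $y^TL(xx^T)y=(a^Tx)^2$. By Step 2,
$$(a^Tx)^2\,L(xx^T)=r(x)r(x)^T .$$
The quadratic map $r$ thus vanishes on $a^\perp$, so $r(x)=(a^Tx)Kx$ for some matrix $K$. It follows that $L=M_K$. Finally, Step 1 gives $(x^TKx)^2=0$ for all $x$, so $K$ is skew-symmetric. $\square$

A compactness argument yields the following consequence.

**COROLLARY 3.** *For each $n$ and $\varepsilon>0$ there is an $\eta>0$ with the following property. Every $\mathbf{GUS}$-transformation $L$ on $\mathcal S^n$ with $\|L\|=1$ and $\|L-L^T\|\le\eta$ lies within $\varepsilon$ of a monotone self-adjoint transformation or of some $M_K$ with $K^T=-K$.*

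*Remark.* The $\mathbf P$-property cannot replace $\mathbf{GUS}$ in Theorem 2. Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and consider $X\mapsto(\operatorname{trace}X)I+M_{J+\varepsilon I}(X)$ with $\varepsilon>0$. On the plane of traceless matrices this acts as a scaled rotation with no real eigenvector. Only scalar matrices therefore commute with their images, and the $\mathbf P$-property follows. The limit as $\varepsilon\to0$ is self-adjoint with eigenvalues $3,-1,-1$, and it violates (d).

## 4. WEIGHTED DETERMINANTS AND REVERSALS

We first describe the limits of $\det(L[Q]+I)$, suitably rescaled, as $Q$ degenerates.

**DEFINITION 4.** Let $w\in\mathbb R^n$. In the matrix of $L$, delete the rows and columns $(i,j)$ with $w_i+w_j<0$, and add $1$ to the diagonal entries indexed by $(i,j)$ with $w_i+w_j=0$. The determinant of the result is the *weighted determinant* $\delta_w(L)$.

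Let $\Pi^+$ and $\Pi^-$ be the coordinate projections of $\mathcal S^n$ onto the entries with $w_i+w_j\ge0$ and $w_i+w_j\le0$, respectively. Then
$$\delta_w(L)=\det(\Pi^+L\Pi^++\Pi^-).$$
We call $w$ *nonconstant* if its entries are not all equal.

**LEMMA 5.** *Let $n\ge2$ and let $\Gamma$ be a lattice in $SL_n(\mathbb R)$. Suppose that $\det(L[Q]+tI)\ge0$ for all $Q\in\Gamma$ and $t>0$. Then $\delta_w(L[Q])\ge0$ for every invertible $Q$ and every nonconstant $w$.*

*Proof.* Changing the sign of a column of $Q$ does not affect $\delta_w(L[Q])$, so assume $\det Q>0$. Put $D_s:=\operatorname{diag}(e^{sw_1},\dots,e^{sw_n})$. Since $w$ is nonconstant, $D_s/(\det D_s)^{1/n}$ leaves every compact set as $s\to\infty$.

By (F3), along a sequence $s\to\infty$ there are matrices $Q_s\to Q$ and $V_s\to I$ such that $Q_sD_sV_s$ is a positive multiple of a member of $\Gamma$. As $L[cQ]=c^4L[Q]$, the hypothesis gives $\det(L[Q_sD_sV_s]+I)\ge0$. By (2),
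$$\det\big(M_{D_s}L[Q_s]M_{D_s}+M_{G_s}\big)\ge0,\qquad G_s:=(V_sV_s^T)^{-1}\to I .$$

Let $\Lambda_s^\pm$ multiply the $(i,j)$ entry of a symmetric matrix by $\min\{1,e^{\pm s(w_i+w_j)}\}$. Then $M_{D_s}\Lambda_s^-=\Lambda_s^-M_{D_s}=\Lambda_s^+$ and $\Lambda_s^\pm\to\Pi^\pm$. Multiplication by $\Lambda_s^-$ on both sides gives
$$\det\big(\Lambda_s^+L[Q_s]\Lambda_s^++\Lambda_s^-M_{G_s}\Lambda_s^-\big)\ge0 .$$
The left side converges to $\delta_w(L[Q])$. $\square$

Next we put failures of the $\mathbf P$-property into a normal form.

**DEFINITION 6.** Let $T$ be a linear transformation on $\mathcal S^k$ and let $1\le m\le k$. A *reversal of $T$ of rank $m$* is an identity
$$T[Q](Z_0\oplus Z_1)=0\oplus(-Z_1), \tag{4}$$
in which $Q$ is invertible, $Z_1\in\mathcal S^m$ is invertible, and $Z_0\in\mathcal S^{k-m}$.

Clearly (4) violates the $\mathbf P$-property of $T[Q]$.

**LEMMA 7.** *Let $T$ be invertible and let $Z\ne0$. Then $T$ has a reversal of rank equal to $\operatorname{rank}T(Z)$ in each of the following cases:*

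(i) *$Z$ is invertible and $ZT(Z)=T(Z)Z\preceq0$;*

(ii) *$(T+M_G)(Z)=0$ for some $G\succeq0$.*

*In case (ii), if $G=0\oplus I_m$ and the lower right $m\times m$ block of $Z$ is invertible, then that block can be taken as $Z_1$.*

*Proof.* Note that $T(Z)\ne0$.

(i) After an orthogonal change of basis, $Z=\operatorname{diag}(z_i)$ and $T(Z)=\operatorname{diag}(y_i)$, with the vanishing $y_i$ listed first. Let $Q=\operatorname{diag}(q_i)$, where $q_i=(-z_i/y_i)^{1/4}$ if $y_i\ne0$ and $q_i=1$ otherwise. Then $T[Q](Q^{-1}ZQ^{-1})=QT(Z)Q$ has the form (4).

(ii) By (2), we may assume $G=0\oplus I$. Diagonalize the lower right block of $Z$ orthogonally, and move its null part into the first block. We obtain
$$Z=\begin{bmatrix}A&C\\ C^T&Z_1\end{bmatrix},\qquad T(Z)=0\oplus(-Z_1),$$
with $Z_1$ invertible. Now (4) holds with
$$Q=\begin{bmatrix}I&CZ_1^{-1}\\0&I\end{bmatrix},\qquad Z_0=A-CZ_1^{-1}C^T .$$
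Under the hypothesis of the last assertion, no preliminary change of basis is needed. $\square$

## 5. THE $\mathbf P_2$-PROPERTY

**THEOREM 8.** *Let $n\ge2$, and let $\Gamma$ be a lattice in $SL_n(\mathbb R)$, such as $SL_n(\mathbb Z)$. For any linear transformation $L$ on $\mathcal S^n$, the following are equivalent:*

(a) *$L$ has the $\mathbf P_2$-property.*

(b) *For each $Q\in O(n)\cup\Gamma$, all principal subtransformations of $L[Q]$ have the $\mathbf P$-property.*

(c) *$L$ is principally nonsingular and has the $\mathbf{GUS}$-property.*

(d) *$L$ is principally nonsingular and is a limit of $\mathbf{GUS}$-transformations.*

(e) *$L$ is principally nonsingular, and no $L[Q]$ with $Q\in\Gamma$ has a negative eigenvalue of odd algebraic multiplicity.*

(f) *$L$ is principally nonsingular, and $\delta_w(L[Q])\ge0$ for all invertible $Q$ and all nonconstant $w$.*

*Proof.* The implications (a)$\Rightarrow$(b)$\Rightarrow$(e) and (a)$\Rightarrow$(c)$\Rightarrow$(d) follow from (1), (F1) and (F2).

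The eigenvalue condition in (e) says precisely that $\det(L[Q]+tI)\ge0$ for all $Q\in\Gamma$ and $t>0$. This condition is closed in $L$, and by (F1) it holds for $\mathbf{GUS}$-transformations. Hence (d)$\Rightarrow$(e), and Lemma 5 gives (e)$\Rightarrow$(f).

(f)$\Rightarrow$(a): For every compression $T$ of order $k$ and every $w\in\mathbb R^k$, we have
$$\delta_w(T)\ge0\quad\text{unless $k=n$ and $w$ is constant.} \tag{5}$$
To see this for $T=L[E]$ with $k<n$, complete $E$ to an invertible matrix and append large negative entries to $w$.

Suppose that (a) fails. By (F2), some compression $T$ lacks the $\mathbf P$-property. Choose one of least order $k$. Lemma 7(ii) shows that
$$T'+M_G\ \text{ is invertible for all } G\succeq0\text{ and all compressions $T'$ of order less than $k$.} \tag{6}$$
Moreover, any $Z\ne0$ that violates the $\mathbf P$-property of some $T[Q]$ is invertible. Otherwise, compression to the range of $Z$ in an orthonormal basis would give a violation of smaller order. By Lemma 7(i), $T$ has a reversal.

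*Step 1: in a reversal (4) of $T$, the matrix $Z_1$ has no pair of eigenvalues $\lambda,-\lambda$.*

Suppose it has such a pair. After an orthogonal change of basis in the second block,
$$Z_1=Z_2\oplus\begin{bmatrix}0&\lambda\\ \lambda&0\end{bmatrix}.$$
Put $Z:=Z_0\oplus Z_1$ and $W:=T[Q](Z)$, and take
$$w=(\underbrace{1,\dots,1}_{k-m},\underbrace{0,\dots,0}_{m-2},2,-2).$$
Inspection of (4) shows that

- $Z_{ij}=0$ when $w_i+w_j<0$;
- $W_{ij}=-Z_{ij}$ when $w_i+w_j=0$;
- $W_{ij}=0$ when $w_i+w_j>0$.

Thus $Z$ lies in the kernel of $\Pi^+T[Q]\Pi^++\Pi^-$, and $\delta_w(T[Q])=0$.

Let $Q_s$ be $Q$ with its last column multiplied by $s>0$. Among the index pairs retained in Definition 4, only $(k-1,k)$ involves $k$. Its row and column are multiplied by $s$, and then $1$ is added to its diagonal entry. Therefore
$$\delta_w(T[Q_s])=as^2+b,\qquad b=\det\big(T[E']+M_{0\oplus I_{m-2}\oplus0}\big),$$
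where $a$ does not depend on $s$ and $E'$ consists of the first $k-1$ columns of $Q$. By (6), $b\ne0$. The value at $s=1$ is zero, so $\delta_w(T[Q_s])=b(1-s^2)$. This changes sign, contrary to (5).

*Step 2: $k=n$, and every reversal of $T$ has rank $n$.*

Take a reversal (4) of least rank $m$. Then $S:=T[Q]+M_{0\oplus I_m}$ is singular. In this step, a prime on a matrix denotes its lower right $m\times m$ block.

Let $0\ne Z\in\ker S$. By Lemma 7(ii) and the minimality of $m$, the block $Z'$ is invertible and occurs as $Z_1$ in a reversal. By Step 1, its eigenvalues satisfy
$$\lambda_i(Z')+\lambda_j(Z')\ne0\quad\text{for all } i,j. \tag{7}$$
In particular, the odd continuous function $\lambda_{\max}(Z')+\lambda_{\min}(Z')$ has no zero on $\ker S\setminus\{0\}$. Hence $\ker S$ is a line.

Let $Z$ span $\ker S$ and let $U$ span $\ker S^T$. Since $T[Q]^T$ is invertible, $U'\ne0$. By (7), there is an $H\in\mathcal S^m$ with $HZ'+Z'H=U'$. Put
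$$h(s):=\det\big(T[Q]+M_{0\oplus(I+sH)}\big).$$
The adjugate of $S$ is $X\mapsto c\langle U,X\rangle Z$ with $c\ne0$. So $h(0)=0$ and
$$\frac{dh}{ds}(0)=c\,\langle U',HZ'+Z'H\rangle=c\,\langle U',U'\rangle\ne0 .$$
Choose $s$ near zero with $h(s)<0$, and let $D:=I\oplus(I+sH)^{-1/2}$. By (2), $\delta_w(T[QD])<0$ for $w=(1,\dots,1,0,\dots,0)$ with $m$ zeros. Now (5) forces $m=k=n$.

From now on $T$ and $L$ have the same reversals. Combining Step 2 with Lemma 7(i), we obtain:
$$\text{if $Z\ne0$ violates the $\mathbf P$-property of $L[E]$, then $E$, $Z$ and $L[E](Z)$ are invertible.} \tag{8}$$

*Step 3: if $X_1\ne X_2$ both solve SDLCP$(L,B)$, and $Y_i:=L(X_i)+B$, then*
$$X_1+X_2\succ0,\qquad X_i+Y_i\succ0\ \ (i=1,2),\qquad \rho(X_1Y_2)\ne\rho(X_2Y_1). \tag{9}$$

We normalize $X_1+X_2$ as in [7] and [14]. Write $X_1+X_2=EE^T$ with $E$ of full column rank. Then $X_i=EP_iE^T$, where $P_i\succeq0$ and $P_1+P_2=I$. Put $R_i:=E^TY_iE\succeq0$. Complementarity gives $P_iR_i=0$, and hence $P_1R_2=R_2$ and $P_2R_1=R_1$. For $Z:=P_1-P_2\ne0$ we find
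$$L[E](Z)=R_1-R_2,\qquad Z\,L[E](Z)=-(R_1+R_2)\preceq0 .$$
This product is symmetric, so its factors commute. By (8), $E$ and $R_1+R_2$ are invertible. This proves the first assertion of (9).

Since $R_1R_2=R_1P_1R_2=0$, the ranges of $R_1$ and $R_2$ are orthogonal complements. The orthogonal projections onto them are $P_2$ and $P_1$, respectively. Thus $\operatorname{rank}X_i+\operatorname{rank}Y_i=n$, which gives the second assertion.

Finally, with $D:=(R_1+R_2)^{-1/4}$ we have the reversal
$$L[ED]\big(R_2^{1/2}-R_1^{1/2}\big)=-\big(R_2^{1/2}-R_1^{1/2}\big).$$
By Step 1, $\rho(R_1)\ne\rho(R_2)$. The third assertion follows, because $X_1Y_2=ER_2E^{-1}$ and $X_2Y_1=ER_1E^{-1}$.

*Step 4: the solution set of every SDLCP$(L,B)$ is compact and connected.*

We use Robinson's normal map [15],
$$F(H):=L(H_+)-H_- ,$$
and a degree argument in the spirit of [8]. The solution set is the image of $F^{-1}(-B)$ under $H\mapsto H_+$.

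The map $F$ is Lipschitz and positively homogeneous. If $F(H)=0$ and $H_+\ne0$, then the compression of $L$ to the range of $H_+$ is singular. So $F$ vanishes only at $0$. It is therefore proper and has a degree.

*The degree is one.* The matrix $0$ solves SDLCP$(L,I)$. If $X$ is another solution, then $X\succ0$ by (9), and so $L(X)=-I$. Put $X_t:=X-te_1e_1^T$, and take the least $t>0$ at which $X_t$ or $L(X_t)$ is singular. Then $X_t\succeq0$ and $L(X_t)\preceq0$, and $X_t\ne0$ because $n\ge2$. Both $X_t$ and $0$ solve SDLCP$(L,-L(X_t))$. The second assertion of (9) now makes both $X_t$ and $L(X_t)$ invertible, a contradiction. Hence $F^{-1}(-I)=\{-I\}$. As $F$ is the identity near $-I$, its degree is one.

*The Jacobian is nonnegative at invertible matrices, and positive on a dense set.* Let
$$H=Q\operatorname{diag}(\lambda_1,\dots,\lambda_r,-\lambda_{r+1},\dots,-\lambda_n)Q^T,$$
with $Q$ orthogonal and all $\lambda_i>0$. Then $F$ is smooth near $H$. By the divided difference formula [1, Theorem V.3.3], its derivative is similar to $L[Q]\Theta+I-\Theta$. Here $\Theta$ multiplies the $(i,j)$ entry, $i\le j$, by
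$$1\ \ (j\le r),\qquad \frac{\lambda_i}{\lambda_i+\lambda_j}\ \ (i\le r<j),\qquad 0\ \ (r<i).$$

For $r=0$ the Jacobian is $1$. For $r=n$ it is $\det L$. This is positive: apply (f) with $w=(1,\dots,1,0)$ to $L[sI]=s^4L$, let $s\to\infty$, and recall that $L$ is invertible.

For $0<r<n$, the Jacobian is a positive multiple of the determinant of the following matrix. Retain the pairs with $i\le r$ in the matrix of $L[Q]$, and add $\lambda_j/\lambda_i$ to the diagonal entry indexed by $(i,j)$ whenever $i\le r<j$. Scaling rows and columns shows that this determinant is a positive multiple of $\delta_w(L[QD])$, where
$$w=(\underbrace{1,\dots,1}_{r},-1,\dots,-1),\qquad D=\operatorname{diag}\big(\lambda_i^{w_i/2}\big).$$
By (f), it is nonnegative. If each $\lambda_j$ with $j>r$ is replaced by $t\lambda_j$, the determinant becomes a polynomial in $t$. The coefficient of $t^{r(n-r)}$ is a positive multiple of the determinant of a compression of order $r$, so it is nonzero. The Jacobian is therefore positive at points arbitrarily close to $H$.

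*The fibers are connected.* Suppose that $F^{-1}(C)$ splits into two nonempty disjoint compact sets. Enclose them in disjoint bounded open sets $O_1$ and $O_2$. Let $V$ be an open ball about $C$ that misses $F(\partial O_1)\cup F(\partial O_2)$.

The nonempty open set $O_i\cap F^{-1}(V)$ contains a point with positive Jacobian, so $F(O_i)\cap V$ has interior. The singular matrices have an image of measure zero, since $F$ is Lipschitz. By Sard's theorem, there is thus a $C_i\in F(O_i)\cap V$ all of whose preimages are invertible matrices with positive Jacobian. Hence
$$\deg(F,O_i,C)=\deg(F,O_i,C_i)\ge1\qquad(i=1,2).$$
These two degrees add up to one, which is absurd.

*Step 5: the contradiction.*

By Step 2, $L[Q](Z)=-Z$ for some invertible $Q$ and $Z$. The distinct matrices $Z_+$ and $Z_-$ both solve SDLCP$(L[Q],\,Z_--L[Q](Z_+))$. Hence, for some $B$, the solution set $\Sigma$ of SDLCP$(L,B)$ has more than one point.

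Write $Y=L(X)+B$. By (9), $X+Y\succ0$ throughout $\Sigma$. Conversely, if $XY=0$ and $X+Y\succ0$, then $X$ and $Y$ commute and are both positive semidefinite. So $\Sigma$ is open in the real algebraic set $\{X:XY=0\}$. By Step 4, it is a compact connected component of that set.

By (F4), $\Sigma$ contains a simple closed curve $X(t)$, which we parametrize with least period $2$. The continuous function
$$\chi(t):=\rho\big(X(t)Y(t+1)\big)-\rho\big(X(t+1)Y(t)\big)$$
satisfies $\chi(t+1)=-\chi(t)$, so it has a zero. Since $X(t)\ne X(t+1)$, this contradicts (9). Therefore $L$ has the $\mathbf P_2$-property. $\square$

The next two examples show that both $O(n)$ and $\Gamma$ are needed in (b), for every $n\ge2$.

**Example 9 (no compact set of invertible matrices suffices).** Let $N:=e_1e_2^T$ and $T_a:=I+M_{I+aN}$, where $0\le a<4$. Since $N^2=0$,
$$L_A\circ T_a=4I,\qquad A:=I-aN .$$

If $a<2$, then $A+A^T\succ0$ and $L_A$ is strictly monotone. So $T_a$ has the $\mathbf{GUS}$-property.

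If $a>2$, choose a unit vector $v$ with $v^TAv<0$. For large $s$, the matrix $B:=s(I-vv^T)-L_A(vv^T)$ is positive definite. Then both $0$ and $vv^T$ solve SDLCP$(L_A,B)$ (compare [6]). Thus $T_a$ lacks the $\mathbf{GUS}$-property.

If $E$ has orthonormal columns, then $T_a[E]=I+M_C$ with $C=I+aE^TNE$. The eigenvalues of $C$ are $1,\dots,1,\mu$, where
$$\mu=1+a\,e_2^TEE^Te_1\ge1-a/2>-1 .$$
The eigenvalues of $T_a[E]$ lie among $2$, $1+\mu$ and $1+\mu^2$. By (2), every compression of $T_a$ has a positive determinant. Taking $2<a<4$, we see that this condition does not imply $\mathbf P_2$.

On the other hand, $T_2$ has the $\mathbf P_2$-property by Theorem 8(d). Let $\mathcal Q$ be a compact set of invertible matrices, for example $O(n)$. Consider the transformations $L$ for which some principal subtransformation of some $L[Q]$, $Q\in\mathcal Q$, lacks the $\mathbf P$-property. They form a closed set, because violating matrices can be normalized to have norm one. This set does not contain $T_2$. So for $a$ slightly larger than $2$, the transformation $T_a$ passes the test of [7] for all $Q\in\mathcal Q$, although it lacks even the $\mathbf{GUS}$-property.

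**Example 10 (no countable set of invertible matrices suffices).** Given such a set $\mathcal Q$, choose a unit vector $v$ that lies in no subspace spanned by $n-1$ columns of a member of $\mathcal Q$. Let $u\perp v$ be a unit vector, and put
$$A:=I-vv^T+uv^T-vu^T .$$
The form $\langle L_A(X),X\rangle=2\operatorname{trace}\big(X(I-vv^T)X\big)$ is positive except on multiples of $vv^T$. Hence, for $Q\in\mathcal Q$, the proper principal subtransformations of $L_A[Q]$ are strictly monotone.

A violation of the $\mathbf P$-property by $L_A[Q]$ itself would force $vv^TL_A(vv^T)=0$. This product equals $vu^T$, so there is no violation. Thus $L_A$ passes the test for all $Q\in\mathcal Q$. Yet $L_A[v]=0$, so $L_A$ lacks the $\mathbf P_2$-property.

## 6. CONCLUDING REMARKS

For $n\ge2$, Theorem 8 splits the $\mathbf P_2$-property into an open condition, tested on the orthogonal group, and a closed condition, tested on any lattice. Both tests involve infinitely many matrices, so the result is structural and does not supply a finite algorithm. Theorem 2 lists all self-adjoint members of the closure of the $\mathbf{GUS}$ class.

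Two questions remain. Does a principally nonsingular $L$ have the $\mathbf P_2$-property as soon as SDLCP$(L,B)$ is uniquely solvable for almost every $B$? And can a discrete subgroup of infinite covolume take the place of $\Gamma$ in Theorem 8?

## REFERENCES

1. R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.
2. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
3. X. Chen, H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, Math. Program. 106 (2006) 177–201.
4. R.W. Cottle, J.-S. Pang, R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
5. F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.
6. M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Program. 88 (2000) 575–587.
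7. M.S. Gowda, Y. Song, G. Ravindran, On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems, Linear Algebra Appl. 370 (2003) 355–368.
8. M.S. Gowda, R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, Math. Oper. Res. 24 (1999) 255–261.
9. M.S. Gowda, R. Sznajder, Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras, Math. Oper. Res. 31 (2006) 109–123.
10. M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004) 203–232.
11. R.E. Howe, C.C. Moore, Asymptotic properties of unitary representations, J. Funct. Anal. 32 (1979) 72–96.
12. M.H. Lim, Linear mappings on second symmetric product spaces that preserve rank less than or equal to one, Linear Multilinear Algebra 26 (1990) 187–193.
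13. J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, 2025.
14. T. Parthasarathy, D. Sampangi Raman, B. Sriparna, Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems, Math. Oper. Res. 27 (2002) 326–331.
15. S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992) 691–714.
16. D. Sullivan, Combinatorial invariants of analytic spaces, in: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, Berlin, 1971, 165–168.
17. R. Sznajder, M.S. Gowda, J. Tao, On the uniform nonsingularity property for linear transformations on Euclidean Jordan algebras, J. Optim. Theory Appl. 153 (2012) 306–319.
18. W.H. Yang, X. Yuan, The GUS-property of second-order cone linear complementarity problems, Math. Program. 141 (2013) 295–317.
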